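# Rigid Sequences and the Choice of Exponents in the Viscosity-Projection Method for Asymptotically Strict Pseudocontractions in the Intermediate Sense

Claude

*Autonomous unpublished manuscript*

**Abstract.** The viscosity-projection method for finitely many generalized equilibrium problems and asymptotically strict pseudocontractions in the intermediate sense applies each mapping with the exponents $1,2,3,\dots$. We determine which other exponents, tending to infinity, may be used. For continuous mappings in Hilbert spaces, a nonempty bounded solution set and the usual parameter bounds, the method converges strongly to the viscosity solution for all data if and only if no mapping receives a rigid sequence of exponents. Here $\{a_k\}$ is rigid if $\zeta^{a_k}\to1$ in measure for some probability measure on the unit circle with no mass at $1$. For finite-dimensional spaces only point masses matter. For one mapping and zero tolerances, repeating each exponent often enough removes every obstruction except an eventual common prime divisor, provided the viscosity mapping is a Banach contraction. It removes none if Meir-Keeler contractions are allowed.

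## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the metric projection. For $F:C\times C\to\mathbb R$ and $A:C\to H$, the solution set of the generalized equilibrium problem is
$$\mathrm{EP}(F,A)=\{x\in C: F(x,y)+\langle Ax,y-x\rangle\ge0\ \ \forall y\in C\}.$$

Following Sahu et al. [1], we call $T:C\to C$ an asymptotically $\lambda$-strict pseudocontraction in the intermediate sense, with sequences $\{k_j\}$ and $\{e_j\}$, if $0\le\lambda<1$, $1\le k_j\to1$, $0\le e_j\to0$ and
$$\|T^jx-T^jy\|^2\le k_j\|x-y\|^2+\lambda\|(I-T^j)x-(I-T^j)y\|^2+e_j \tag{1}$$
for all $x,y\in C$ and $j\ge1$. The sequences need not be the smallest possible. A mapping $f$ is a Meir-Keeler contraction [2] if each $\varepsilon>0$ admits $\delta>0$ such that $\|f(x)-f(y)\|<\varepsilon$ whenever $\|x-y\|<\varepsilon+\delta$. Every Banach contraction, that is, every mapping with Lipschitz constant less than one, has this property.

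In 2009, Qin et al. [3] treated a finite family of asymptotically strict pseudocontractions by visiting its members cyclically and raising the exponent by one after each cycle. In 2011, Hu and Cai [4] carried this rule over to (1) and to equilibrium problems. In 2012, Kimura and Nakajo [5] combined shrinking projections with a Meir-Keeler contraction. Wen [6] then joined these ideas in the scheme
$$
\begin{aligned}
&x_1\in C,\qquad C_1=C,\\
&u_n=G_{M,n}\cdots G_{1,n}x_n,\\
&y_n=(1-\gamma_n)u_n+\gamma_nT_{i(n)}^{h(n)}u_n,\\
&C_{n+1}=\{w\in C_n:\|y_n-w\|^2\le\|x_n-w\|^2+\theta_n\},\\
&x_{n+1}=P_{C_{n+1}}f(x_n).
\end{aligned}\tag{2}
$$
Here $G_{m,n}=J^{F_m}_{r_{m,n}}(I-r_{m,n}A_m)$, where $J_r^F$ is the resolvent recalled in Section 2, and $\gamma_n$ is the product of the two relaxation parameters of [6]. The tolerance and the solution set are
$$\theta_n=(k_{h(n)}-1)\sup_{p\in\Omega}\|x_n-p\|^2+e_{h(n)},\qquad \Omega=\bigcap_{i=1}^N\mathrm{Fix}(T_i)\cap\bigcap_{m=1}^M\mathrm{EP}(F_m,A_m).$$

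We call the data, including $H$, $C$ and $x_1$, *admissible* under the following conditions.

- (D1) The mappings $T_1,\dots,T_N$ are continuous and satisfy (1) with common $\lambda$, $\{k_j\}$, $\{e_j\}$.
- (D2) Each $F_m$ satisfies (A1)–(A4) of Section 2, each $A_m$ is $\alpha_m$-inverse strongly monotone, and $\{r_{m,n}\}_n$ lies in a compact subset of $(0,2\alpha_m)$.
- (D3) The set $\Omega$ is nonempty and bounded, $f:C\to C$ is a Meir-Keeler contraction, $\inf_n\gamma_n>0$ and $\gamma_n\le1-\lambda$.

Admissible data are *exact* if $k_j\equiv1$ and $e_j\equiv0$, so that $\theta_n\equiv0$. The method *succeeds* if $\{x_n\}$ converges strongly to a point $q\in\Omega$ with $q=P_\Omega f(q)$, and *fails* otherwise.

**Theorem W** (see [6]). *Let the data be admissible and each $T_i$ uniformly Lipschitz. If $n=(h(n)-1)N+i(n)$ with $1\le i(n)\le N$, then the method succeeds.*

There are good reasons to use other exponents. The tolerance is governed by $k_{h(n)}$ and $e_{h(n)}$, so one would like $h(n)$ to grow quickly. For a matrix, the exponents $2^n$ or the Fibonacci numbers cost only one multiplication per step. One may also wish to reuse a power that has already been computed. However, the proof in [6] compares the powers $h$ and $h-1$ of the same mapping. The theorem of Kimura and Nakajo allows a general sequence of mappings $S_n$, but assumes that $z_n\to z$ and $S_nz_n\to z$ force $z$ to be a common fixed point. We therefore ask: **for which exponents is the method (2) correct?**

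A *schedule* is a sequence $(i(n),h(n))\in\{1,\dots,N\}\times\mathbb N$ such that $h(n)\to\infty$ and each set $\mathbb N_i=\{n:i(n)=i\}$ is infinite. Let $\mathbb T$ be the unit circle. We call a sequence $\{a_k\}$ of positive integers *rigid* if there is a Borel probability measure $\sigma$ on $\mathbb T$ with
$$\sigma(\{1\})=0,\qquad \int_{\mathbb T}|\zeta^{a_k}-1|^2\,d\sigma(\zeta)\to0. \tag{3}$$
When $\sigma$ is required to have no atoms, these are the rigidity sequences of ergodic theory, studied by Bergelson et al. [7] and Eisner and Grivaux [8]. By a theorem of Adams [9] (see also [10]), an increasing sequence satisfies (3) exactly when it is a rigidity sequence or some prime divides all its large terms.

Our purpose is to prove the following statements.

1. The method succeeds for all admissible data if and only if none of the sequences $\{h(n)\}_{n\in\mathbb N_i}$ is rigid (Theorem 7). Thus primes, squares and $2^k+1$ may be used, while $2^k$, $k!+1$ and the Fibonacci numbers may not. Theorem W follows, without its Lipschitz hypothesis.
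2. For all finite-dimensional admissible data, the criterion is the same with $\sigma$ restricted to point masses (Theorem 9). Some schedules are correct in every finite dimension and incorrect in Hilbert space.
3. For $N=1$, exact data and Banach contractions, an increasing sequence of exponents can be made correct by repeating its terms if and only if no prime divides all its large terms (Theorem 11).

Suzuki [11] showed that, for iterations of Browder and Halpern type, convergence for constant anchors implies convergence for Meir-Keeler contractions. Statements 1 and 3 show that this principle fails for (2), even for a fixed linear nonexpansive mapping (Corollary 12).

## 2. Preliminaries

A mapping $A$ is $\alpha$-inverse strongly monotone, where $\alpha>0$, if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ on $C$. The standard conditions on a bifunction are the following, for all $x,y,z\in C$:

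- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 1** (see [12]). *Assume (A1)–(A4) and let $r>0$. For each $x\in H$ there is exactly one $z=J_r^Fx\in C$ such that $F(z,y)+r^{-1}\langle y-z,z-x\rangle\ge0$ for all $y\in C$. The mapping $J_r^F$ is firmly nonexpansive.*

The next lemma is contained in the proofs of [5, 6].

**Lemma 2.** *Let $C\supset C_1\supset C_2\supset\cdots$ be closed convex sets with nonempty intersection $C_\infty$, and let $f:C\to C$ be a Meir-Keeler contraction. Then every sequence in $C$ with $x_{n+1}=P_{C_{n+1}}f(x_n)$ converges strongly to the unique fixed point $q$ of $P_{C_\infty}f$.*

*Proof.* The point $q$ exists and is unique by the Meir-Keeler theorem [2]. Projections onto the sets $C_n$ converge pointwise to $P_{C_\infty}$ [13], so $\delta_n=\|P_{C_n}f(q)-q\|\to0$. Fix $\varepsilon>0$. Since $C$ is convex, there is $r\in(0,1)$ such that $\|f(x)-f(y)\|\le r\|x-y\|$ whenever $\|x-y\|\ge\varepsilon$ [11]. Hence
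$$\|x_{n+1}-q\|\le\max\{r\|x_n-q\|,\varepsilon\}+\delta_{n+1},$$
and $\limsup_n\|x_n-q\|\le\varepsilon$. ∎

For the scheme (2), put $\tau_n=\|u_n-T_{i(n)}^{h(n)}u_n\|$. The following lemma collects the part of the argument of [6] that does not depend on the schedule.

**Lemma 3.** *For every schedule and all admissible data, (2) is well defined, $x_n$ and $u_n$ converge strongly to a common limit $q$, and $\theta_n\to0$, $\tau_n\to0$. There is a constant $K$ such that*
$$\|x_n-u_n\|^2+\tau_n^2\le K\big(\|x_l-x_n\|+\sqrt{\theta_n}\big)\qquad(l>n). \tag{4}$$
*The method succeeds if and only if $T_iq=q$ for every $i$.*

*Proof.* Let $p\in\Omega$, $G=G_{m,n}$, $r=r_{m,n}$ and $g=r(A_mx-A_mp)$. Since $Gp=p$, Lemma 1 gives
$$
\begin{aligned}
\|Gx-p\|^2&\le\|x-p-g\|^2-\|x-Gx-g\|^2\\
&\le\|x-p\|^2-\|x-Gx\|^2+2\langle g,x-Gx\rangle-\tfrac{2\alpha_m}{r}\|g\|^2\\
&\le\|x-p\|^2-\big(1-\tfrac r{2\alpha_m}\big)\|x-Gx\|^2.
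\end{aligned}
$$
Write $x_n^0=x_n$ and $x_n^m=G_{m,n}x_n^{m-1}$, so that $u_n=x_n^M$. By (1) and the last estimate, there is $\kappa>0$ such that
$$
\begin{aligned}
\|y_n-p\|^2&\le\|u_n-p\|^2+\theta_n-\gamma_n(1-\lambda-\gamma_n)\tau_n^2\\
&\le\|x_n-p\|^2+\theta_n-\kappa\sum_{m=1}^M\|x_n^m-x_n^{m-1}\|^2.
\end{aligned}\tag{5}
$$
The inequality defining $C_{n+1}$ is affine in $w$. Thus the sets $C_n$ are closed and convex, and they contain $\Omega$. By Lemma 2, $x_n\to q$, where
$$\langle f(q)-q,p-q\rangle\le0\qquad(p\in\Omega). \tag{6}$$
In particular $\{x_n\}$ is bounded, so $\theta_n\to0$.

For $l>n$ we have $x_l\in C_{n+1}$, and therefore
$$\|x_n-y_n\|\le2\|x_l-x_n\|+\sqrt{\theta_n}.$$
By (5) and boundedness, $\sum_m\|x_n^m-x_n^{m-1}\|^2=O(\|x_n-y_n\|+\theta_n)$. Also $\gamma_n\tau_n\le\|x_n-y_n\|+\|x_n-u_n\|$. These estimates give (4). With $l=n+1$ they give $\tau_n\to0$ and $x_n^m\to q$ for each $m$.

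By Lemma 1 and (A2), for $y\in C$,
$$F_m(y,x_n^m)\le\langle A_mx_n^{m-1},y-x_n^m\rangle+r_{m,n}^{-1}\langle y-x_n^m,x_n^m-x_n^{m-1}\rangle.$$
In the limit, (A4) yields $F_m(y,q)\le\langle A_mq,y-q\rangle$. Apply this to $w_t=ty+(1-t)q$. By (A1) and (A4),
$$0\le tF_m(w_t,y)+t(1-t)\langle A_mq,y-q\rangle.$$
Dividing by $t$ and using (A3), we get $q\in\mathrm{EP}(F_m,A_m)$. So $q\in\Omega$ if and only if every $T_i$ fixes $q$. In that case (6) shows that $q$ is the unique nearest point of $\Omega$ to $f(q)$. ∎

We next attach a unitary operator to the nonlinear mapping $T$. The construction adapts the Banach-limit argument of Sz.-Nagy [14].

**Lemma 4.** *Let $T:C\to C$ be continuous, satisfy (1) and have a fixed point. There are a complex Hilbert space $\mathcal H$, a unitary operator $V$ on $\mathcal H$, a constant $L$ and an $L$-Lipschitz mapping $\Phi:C\to\mathcal H$ with the following properties.*

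*(i) $\Phi T=V\Phi$.*

*(ii) Suppose that $w_k\to q$, $a_k\to\infty$ and $T^{a_k}w_k\to q$. Then $V^{a_k}\Phi q\to\Phi q$. If moreover $V\Phi q=\Phi q$, then $Tq=q$.*

*Proof.* Put $s=\|x-y\|$ and $t=\|T^jx-T^jy\|$. By (1), $t\le\sqrt{k_j}\,s+\sqrt\lambda(s+t)+\sqrt{e_j}$. Hence, as in [1], there is $L$ with
$$\|T^jx-T^jy\|\le L\big(\|x-y\|+\sqrt{e_j}\big). \tag{7}$$
Since $T$ has a fixed point, all orbits are bounded.

Fix a Banach limit. On the bounded sequences in $H$, consider the semi-inner product $\mathrm{LIM}_j\langle v_j,v_j'\rangle$. Factor out the null vectors, complete and complexify to obtain $\mathcal H$. The left shift preserves this product and is onto, so it induces a unitary operator $V$. Let $\Phi x$ be the class of $\{T^jx\}_{j\ge1}$. Then (i) holds, and $\Phi$ is $L$-Lipschitz by (7).

Under the assumptions of (ii), (7) gives $T^{a_k}q\to q$. Applying $\Phi$, we get $V^{a_k}\Phi q\to\Phi q$. Put $d_j=\|T^{j+1}q-T^jq\|$. If $V\Phi q=\Phi q$, then $\mathrm{LIM}_j\,d_j^2=0$, so $\inf_jd_j=0$. By (7), $\limsup_jd_j\le Ld_l$ for every $l$. Thus $d_j\to0$, and continuity gives $Tq=\lim_kT^{a_k+1}q=q$. ∎

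We write $E$ for the projection-valued spectral measure of $V$. The counterexamples will use the fact that orbits of Meir-Keeler contractions can converge arbitrarily slowly.

**Lemma 5.** *(i) Let $\{t_n\}$ decrease strictly to $0$, with $t_{n+1}/t_n$ nondecreasing. On every real Hilbert space there is a Meir-Keeler contraction $\Psi$ such that $\Psi(0)=0$ and $\Psi(t_nv)=t_{n+1}v$ for all $n$ and all unit vectors $v$.*

*(ii) Every nonnegative sequence $\xi_n\to0$ is majorized by such a sequence $\{t_n\}$.*

*Proof.* (i) Put $\psi(0)=0$ and $\psi(t_n)=t_{n+1}$. Extend $\psi$ affinely on each $[t_{n+1},t_n]$ and as a constant on $[t_1,\infty)$. Then $\psi$ is nondecreasing. The function $g(t)=\psi(t)/t$ is monotone on each piece, so it is nonincreasing with values in $(0,1)$. Define $\Psi(tv)=\psi(t)v$ for unit vectors $v$ and $t\ge0$. If $v,w$ are unit vectors, $s\ge t\ge0$ and $s>0$, then
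$$
\begin{aligned}
\|\Psi(sv)-\Psi(tw)\|^2&=(\psi(s)-\psi(t))^2+\psi(s)\psi(t)\|v-w\|^2\\
&\le g(s)\big((s-t)^2+st\|v-w\|^2\big)=g(s)\|sv-tw\|^2.
\end{aligned}
$$
Since $2s\ge\|sv-tw\|$, the mapping $\Psi$ is nonexpansive and multiplies distances of at least $\varepsilon$ by at most $\sqrt{g(\varepsilon/2)}<1$. Hence it is a Meir-Keeler contraction.

(ii) Let $D>\sup_n\xi_n$. Choose $0=n_0<n_1<\cdots$ with $\xi_n\le2^{-k}D$ for $n>n_k$, and put
$$t_n=D\sum_{k\ge1}2^{2-k-n/n_k}.$$
For $n_{k-1}<n\le n_k$, the $k$th term alone gives $t_n\ge\xi_n$. The sequence decreases strictly to $0$, and $t_{n+1}^2\le t_nt_{n+2}$ by the Cauchy–Schwarz inequality. ∎

For Banach contractions, on the other hand, the number of fluctuations can be bounded. A crude bound suffices here. Its proof uses the Hilbert matrix, as in the estimate of Kwapień and Pełczyński [15] for triangular truncation. Related estimates for nested Galerkin spaces are given in [16].

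**Lemma 6.** *In Lemma 2, let $f$ be a Banach contraction. There is a constant $K_0$, depending on the sequence, with the following property. If $0<\varepsilon<1$,*
$$n_1<l_1\le n_2<l_2\le\dots\le n_B<l_B,$$
*and $\|x_{l_j}-x_{n_j}\|\ge\varepsilon$ for all $j$, then $B\le\exp(K_0\varepsilon^{-4})$.*

*Proof.* Let $r\in(0,1)$ be a Lipschitz constant of $f$. Let $q_n$ be the fixed point of $P_{C_n}f$, and put $g_n=q_n-f(q_n)$. For $p\in C_\infty$ we have $(1-r)\|q_n-p\|\le\|f(p)-p\|$. Hence some $D>0$ bounds $\|q_n\|$, $\|g_n\|$ and $d_n=\|x_n-q_n\|$. For $n\le l$, the projection inequality and the strong monotonicity of $I-f$ give
$$\langle g_n,q_l-q_n\rangle\ge0,\qquad\langle g_l,q_l-q_n\rangle\ge(1-r)\|q_l-q_n\|^2. \tag{8}$$

We first prove the assertion for $\{q_n\}$. Suppose that $\|q_{l_j}-q_{n_j}\|\ge\varepsilon$ for all $j$. For $j\le k$, (8) yields
$$(1-r)\varepsilon^2\le\langle g_{l_j},q_{l_j}-q_{n_j}\rangle\le\langle g_{l_j},q_{l_k}-q_{n_j}\rangle\le D\|q_{l_k}-q_{n_j}\|.$$
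Put $b_{kj}=\langle g_{l_k},q_{l_k}\rangle-\langle g_{l_k},q_{n_j}\rangle$ and $\eta=(1-r)^3\varepsilon^4/D^2$. By (8) again, $b_{kj}\ge\eta$ for $j\le k$, and $b_{kj}\le0$ for $j>k$. The matrix $\big(1/(k-j+\frac12)\big)$ has norm at most $\pi$ on $\ell^2$, by Hilbert's inequality. Applying this to the two terms of $b_{kj}$, we obtain
$$\frac\eta2B\log B\le\eta\sum_{k=1}^B\log(k+1)\le\sum_{k,j=1}^B\frac{b_{kj}}{k-j+\frac12}\le2\pi D^2B.$$
Thus $\log B=O(\varepsilon^{-4})$.

To pass to $\{x_n\}$, note that $d_{n+1}\le r(d_n+\|q_{n+1}-q_n\|)$. Choose a positive integer $w=O(1+\log(1/\varepsilon))$ with $r^wD\le\varepsilon/8$. Then $d_n\le\varepsilon/4$, unless $n\le w$ or one of the $w$ increments of $\{q_j\}$ preceding $n$ has norm at least $(1-r)\varepsilon/8$. By the first part, there are at most $\exp(O(\varepsilon^{-4}))$ such exceptional indices. Each belongs to at most two pairs $(n_j,l_j)$. Every other pair has $\|q_{l_j}-q_{n_j}\|\ge\varepsilon/2$, and the first part bounds the number of these pairs as well. ∎

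## 3. Main Results

**Theorem 7.** *For a schedule $(i(n),h(n))$, the following are equivalent.*

*(a) None of the sequences $\{h(n)\}_{n\in\mathbb N_i}$, $1\le i\le N$, is rigid.*

*(b) The method (2) succeeds for all admissible data.*

*(c) The method (2) succeeds for all exact data in which $C=H$ is separable, each $T_i$ is linear and nonexpansive, and all $F_m$ and $A_m$ vanish.*

*Proof.* Clearly (b) implies (c). The rest of the proof has three steps.

*Step 1. We show that (a) implies (b).* Let $q$ be the limit in Lemma 3. Fix $i$ and apply Lemma 4 to $T_i$. Along $\mathbb N_i$ we have $u_n\to q$ and $T_i^{h(n)}u_n\to q$. With $\mu(\cdot)=\|E(\cdot)\Phi q\|^2$, it follows that
$$\int_{\mathbb T}|\zeta^{h(n)}-1|^2\,d\mu=\|V^{h(n)}\Phi q-\Phi q\|^2\to0\qquad(n\in\mathbb N_i).$$
If $\mu(\mathbb T\setminus\{1\})>0$, the normalized restriction of $\mu$ to this set satisfies (3), contrary to (a). Hence $V\Phi q=\Phi q$, and Lemma 4(ii) gives $T_iq=q$. By Lemma 3, the method succeeds.

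*Step 2. We give a condition under which the projections never act.* Let the data be exact and let $\bar x_{n+1}=f(\bar x_n)$. Compute $\bar y_n$ from $\bar x_n$ by the second and third lines of (2). Suppose that
$$\|\bar y_n-\bar x_l\|\le\|\bar x_n-\bar x_l\|\qquad(l>n). \tag{9}$$
Then the scheme started at $\bar x_1$ produces $x_n=\bar x_n$ for all $n$. Indeed, if this holds up to $n$, then $\bar x_{n+1}$ satisfies all $n$ inequalities defining $C_{n+1}$. Therefore $x_{n+1}=P_{C_{n+1}}\bar x_{n+1}=\bar x_{n+1}$.

*Step 3. We show that (c) implies (a).* Suppose that $\{h(n)\}_{n\in\mathbb N_i}$ satisfies (3) with a measure $\sigma$. Put $\xi_n=\|\zeta^{h(n)}-1\|_{L^2(\sigma)}$ for $n\in\mathbb N_i$, and $\xi_n=0$ otherwise. Take $t_n\ge\xi_n$ and $\Psi:\ell^2\to\ell^2$ from Lemma 5. Let $\{\mathbf b_n\}$ be the standard basis of $\ell^2$, and let $S\mathbf b_n=\mathbf b_{n+1}$ be the shift.

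Regard $C=H=L^2(\sigma;\mathbb C)\oplus\ell^2$ as a real Hilbert space, and define
$$T_i(\phi,v)=(\zeta\phi,0),\qquad T_j=I\ \ (j\ne i),\qquad f(\phi,v)=(\mathbf 1,S\Psi v),$$
where $\zeta\phi$ denotes multiplication by the variable. Let all $F_m$ and $A_m$ vanish, let $\lambda=0$, and take any admissible $\gamma_n$. Composition with nonexpansive mappings preserves the Meir-Keeler property, so $f$ has it. Since $\sigma(\{1\})=0$, we have $\Omega=\{0\}$.

The points $\bar x_n=(\mathbf 1,t_n\mathbf b_n)$ form an orbit of $f$. If $n\notin\mathbb N_i$, then $\bar y_n=\bar x_n$. If $n\in\mathbb N_i$ and $l>n$, then
$$\|\bar y_n-\bar x_l\|^2=\gamma_n^2\xi_n^2+(1-\gamma_n)^2t_n^2+t_l^2\le t_n^2+t_l^2=\|\bar x_n-\bar x_l\|^2.$$
By Step 2, $x_n=\bar x_n\to(\mathbf 1,0)\notin\Omega$. Thus (c) fails. ∎

**Corollary 8.** *The method succeeds for all admissible data if, for each $i$, the successive exponents $a_k$ applied to $T_i$ are one of the following:*

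*(i) the values $P(k)$ of a nonconstant polynomial $P\in\mathbb Z[X]$ that is positive on $\mathbb N$ and has no prime dividing all its values;*

*(ii) the primes;*

*(iii) the numbers $2^k+1$.*

*It fails for some exact data if, for some $i$, they are the numbers $2^k$, the Fibonacci numbers, or a sequence with $a_{k+1}/a_k\to\infty$.*

*Proof.* Suppose that (3) holds. In cases (i) and (ii), $\{a_k\vartheta\}$ is uniformly distributed modulo one for every irrational $\vartheta$, by the theorems of Weyl and Vinogradov (see [17]). So the Cesàro means of $|\zeta^{a_k}-1|^2$ tend to $2$ unless $\zeta$ is a root of unity. By Fatou's lemma, $\sigma$ is carried by the roots of unity, and hence has an atom at one of them, $\zeta\ne1$. The order of $\zeta$ then divides all large $a_k$, which is impossible. In case (iii), $1=2a_k-a_{k+1}$ gives
$$|\zeta-1|\le2|\zeta^{a_k}-1|+|\zeta^{a_{k+1}}-1|,$$
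which also contradicts (3).

For the negative cases, let $\sigma$ be the point mass at $\exp(2\pi\mathrm i\vartheta)$. Take $\vartheta=1/2$ for $2^k$, and the golden ratio for the Fibonacci numbers. If $a_{k+1}/a_k\to\infty$, start at a large index with a fraction $c_k/a_k$ near $1/2$, and choose integers $c_{k+1}$ with $|c_{k+1}/a_{k+1}-c_k/a_k|\le1/a_{k+1}$. The limit $\vartheta\in(0,1)$ satisfies $|a_k\vartheta-c_k|\le2a_k/a_{k+1}\to0$. ∎

The choice $P(k)=k$ contains Theorem W, for continuous mappings visited in any order, each infinitely often. We now turn to finite-dimensional spaces.

**Theorem 9.** *Let a schedule be given.*

*(a) The method fails for some admissible data with $\dim H<\infty$ if and only if there are $i$ and $\zeta\in\mathbb T\setminus\{1\}$ such that $\zeta^{h(n)}\to1$ along $\mathbb N_i$.*

*(b) If it fails for some exact data with $\dim H=d$, then there are $i$ and $\zeta\in\mathbb T\setminus\{1\}$ such that $\sum_{n\in\mathbb N_i}|\zeta^{h(n)}-1|^{2d+1}<\infty$.*

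*(c) If $|\zeta^{h(n)}-1|=O(n^{-\delta})$ along $\mathbb N_i$ for some $i$, $\zeta\in\mathbb T\setminus\{1\}$ and $\delta>0$, then it fails for some exact data with $\dim H<\infty$.*

*Proof. Step 1. We prove (b) and the necessity in (a).* Suppose that the method fails and $\dim H=d$. By Lemma 3, $T_iq\ne q$ for some $i$. Lemma 4, applied to $T_i$, gives $V\Phi q\ne\Phi q$.

The orbit $\{V^j\Phi q\}=\{\Phi T_i^jq\}$ is a Lipschitz image of a bounded subset of $H$, so it is relatively compact. A vector with relatively compact orbit under a unitary operator lies in the closed span of the eigenvectors (see [18]). Hence $E(\{\zeta\})\Phi q\ne0$ for some $\zeta\ne1$. For $n\in\mathbb N_i$,
$$|\zeta^{h(n)}-1|\,\|E(\{\zeta\})\Phi u_n\|\le\|V^{h(n)}\Phi u_n-\Phi u_n\|\le L\tau_n.$$
Since $\Phi u_n\to\Phi q$, we get $|\zeta^{h(n)}-1|=O(\tau_n)$ along $\mathbb N_i$, and this tends to zero.

If the data are exact, (4) shows that the points $x_n$ with $\tau_n\ge\varepsilon$ are $\varepsilon^2/K$-separated. They lie in a bounded set, so there are $O(\varepsilon^{-2d})$ of them as $\varepsilon\to0$. Therefore $\sum_n\tau_n^{2d+1}<\infty$, which proves (b).

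*Step 2. We prove the sufficiency in (a).* Take $C=H=\mathbb C$, $T_iz=\zeta z$, $T_j=I$ for $j\ne i$, and let all $F_m$ and $A_m$ vanish. Put $\lambda=0$ and $k_j=1$. Put $e_j=|\zeta^j-1|^2$ for $j\in h(\mathbb N_i)$, and $e_j=0$ otherwise. Then $e_j\to0$. If $f\equiv1$ and $x_1=1$, induction gives $|y_n-1|^2\le\theta_n$, $1\in C_{n+1}$ and $x_{n+1}=1$. But $\Omega=\{0\}$.

*Step 3. We construct a spiral for (c).* Fix an integer $\kappa\ge2/\delta$, and put $c=1/(8\kappa)$ and $t_n=n^{-1/\kappa}$. For each $j\ge1$, the set of $\omega\in[0,1]^{4\kappa}$ with
$$\max_s\operatorname{dist}(j\omega_s,\mathbb Z)<\tfrac14j^{-1/(2\kappa)}$$
has measure $2^{-4\kappa}j^{-2}$. These measures sum to less than one, so we can choose $\omega$ outside all these sets. On $\mathbb C^{4\kappa}$, with its real inner product, let
$$U=\operatorname{diag}(\exp(2\pi\mathrm i\omega_s)),\qquad\mathbf b=(4\kappa)^{-1/2}(1,\dots,1),\qquad v_n=t_nU^n\mathbf b.$$
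Since $1-\cos2\pi x\ge8\operatorname{dist}(x,\mathbb Z)^2$, we have $\langle U^j\mathbf b,\mathbf b\rangle\le1-ct_j$.

If $n<l\le2n$, this gives $\langle U^{l-n}\mathbf b,\mathbf b\rangle\le1-ct_n$. If $l>2n$, then $t_l/t_n\le2^{-1/\kappa}\le1-ct_n$. In both cases,
$$\langle v_n,v_n-v_l\rangle\ge ct_n^3. \tag{10}$$

*Step 4. We prove (c).* Let $C=\{(z,v)\in\mathbb C\oplus\mathbb C^{4\kappa}:\|v\|\le1\}$, $M=1$ and $F_1=0$. Take $\Psi$ from Lemma 5(i) for $\{t_n\}$, let $T_j=I$ for $j\ne i$, and put
$$A_1(z,v)=(0,\|v\|v),\qquad T_i(z,v)=(\zeta z,v),\qquad f(z,v)=(1,U\Psi v).$$
For $s=\|v\|$ and $t=\|w\|$, the identity $sv-tw=\frac{s+t}2(v-w)+\frac{s-t}2(v+w)$ gives
$$\langle sv-tw,v-w\rangle\ge\tfrac{s+t}2\|v-w\|^2,\qquad\|sv-tw\|\le(s+t)\|v-w\|.$$
So $A_1$ is $\frac14$-inverse strongly monotone on $C$, and we may take $r_{1,n}=c$. Moreover $\mathrm{EP}(F_1,A_1)=\mathbb C\times\{0\}$, whence $\Omega=\{0\}$.

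Let $\lambda=0$ and $\gamma_n=\gamma$. The points $\bar x_n=(1,v_n)$ form an orbit of $f$, and
$$\bar y_n=\big(1+\xi_n,(1-ct_n)v_n\big),$$
where $\xi_n=\gamma(\zeta^{h(n)}-1)$ on $\mathbb N_i$ and $\xi_n=0$ elsewhere. Since $t_n^2\ge n^{-\delta}$, a small $\gamma\in(0,1]$ ensures $|\xi_n|\le ct_n^2$ for all $n$. By (10), for $l>n$,
$$\|\bar y_n-\bar x_l\|^2-\|\bar x_n-\bar x_l\|^2=|\xi_n|^2+c^2t_n^4-2ct_n\langle v_n,v_n-v_l\rangle\le0.$$
Thus (9) holds, and $x_n=\bar x_n\to(1,0)\notin\Omega$. ∎

**Corollary 10.** *For $N=1$ there is an increasing sequence of exponents for which the method succeeds for all finite-dimensional admissible data, but fails for some exact data in a separable Hilbert space.*

*Proof.* Fayad and Kanigowski [19] constructed an increasing sequence $\{a_k\}$ with three properties. It satisfies (3) with a continuous measure, $\{a_k\vartheta\}$ is dense modulo one for every irrational $\vartheta$, and no integer greater than one divides all its large terms. The last two properties exclude $\zeta^{a_k}\to1$ for $\zeta\ne1$. Apply Theorems 7 and 9(a). ∎

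Finally, let $N=1$ and $a_1<a_2<\cdots$. For positive integers $R_k$, the *repeated schedule* uses the exponent $a_1$ for $R_1$ steps, then $a_2$ for $R_2$ steps, and so on. Repetition does not affect (3). By Theorem 7, it therefore cannot repair a rigid sequence when Meir-Keeler contractions are allowed, even for exact data. For Banach contractions the answer is different.

**Theorem 11.** *Let $N=1$ and let $a_1<a_2<\cdots$ be positive integers. The following are equivalent.*

*(a) No prime divides $a_k$ for all large $k$.*

*(b) There are positive integers $R_k$ such that the repeated schedule succeeds for all exact data in which $f$ is a Banach contraction.*

*Proof.* Suppose that a prime $p$ divides all large $a_k$, and let the $R_k$ be arbitrary. In Step 3 of the proof of Theorem 7, take for $\sigma$ the point mass at $\exp(2\pi\mathrm i/p)$. Then $\xi_n=0$ for large $n$. We may therefore use $\Psi v=v/2$ and $t_n=2^{-n}t_0$ with $t_0$ large. The resulting $f$ is a Banach contraction, so (b) fails.

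We prove the converse in three steps. Put $B(\varepsilon)=\lceil\exp(\varepsilon^{-5})\rceil$. For any fixed data with a Banach contraction and all small $\varepsilon$, this number exceeds the bound in Lemma 6.

*Step 1. We show that long blocks contain nearly periodic points.* Suppose that
$$0<\eta_k\to0,\qquad R_k\ge B(\eta_k^2). \tag{11}$$
Fix exact data with a Banach contraction, and apply Lemma 4 to $T=T_1$. By Lemma 6, for large $k$ the $k$th block contains a step $n_k$ with $\|x_{n_k+1}-x_{n_k}\|<\eta_k^2$. By (4), both $\|x_{n_k}-u_{n_k}\|$ and $\tau_{n_k}$ are at most $\sqrt K\eta_k$. Put $z_k=\Phi x_{n_k}$, $z=\Phi q$ and $K_1=3L\sqrt K$. Then
$$z_k\to z,\qquad\|V^{a_k}z_k-z_k\|\le K_1\eta_k. \tag{12}$$
By Lemmas 3 and 4(ii), the method succeeds as soon as $Vz=z$.

*Step 2. We choose $R_k$ independently of the data.* By (a), for each $k$ there is a least $\nu(k)>k$ with $\gcd(a_k,\dots,a_{\nu(k)-1})=1$. The function $\nu$ is nondecreasing. Writing $\nu^j$ for its iterates, define
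$$\varepsilon_k=\frac1{ka_k},\qquad k^*=\nu^{B(\varepsilon_k)}(k),\qquad\eta_k=\frac1{k\,a_{k^*}^2},\qquad R_k=B(\eta_k^2).$$
Then $\{\eta_k\}$ is decreasing and (11) holds. The indices $k,\dots,k^*-1$ split into $B(\varepsilon_k)$ consecutive groups, and the exponents in each group have greatest common divisor one.

*Step 3. We show that $Vz=z$.* Fix a large $k$ and put $\delta_k=1/(a_ka_{k^*})$. For each root of unity $\omega$ with $\omega^{a_k}=1$, let
$$J_\omega=\{\zeta\in\mathbb T:|\zeta-\omega|\le\delta_k\}.$$
Let $O$ be the complement of the union of these arcs. On $O$ we have $|\zeta^{a_k}-1|\ge\frac2\pi a_k\delta_k\ge1/(2a_{k^*})$. Hence (12) gives
$$\|E(O)z_k\|\le2K_1a_{k^*}\eta_k\le2K_1/k. \tag{13}$$

By Lemma 6, one of the groups from Step 2, say $\Lambda$, satisfies $\|x_{n_l}-x_{n_{l'}}\|<\varepsilon_k$ for all $l,l'\in\Lambda$. Fix $l_0\in\Lambda$, and let $\omega^{a_k}=1$ with $\omega\ne1$. The exponents in the group have greatest common divisor one, so $\omega^{a_l}\ne1$ for some $l\in\Lambda$. Then $|\omega^{a_l}-1|\ge4/a_k$, and on $J_\omega$ we have
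$$|\zeta^{a_l}-1|\ge4/a_k-a_l\delta_k\ge1/a_k.$$
By (12), $\|E(J_\omega)z_l\|\le K_1a_k\eta_l\le K_1a_k\eta_k$. Consequently
$$\|E(J_\omega)z_{l_0}\|\le K_1a_k\eta_k+L\varepsilon_k.$$
Summing over the $a_k-1$ roots $\omega\ne1$, we get
$$\Big\|E\Big(\bigcup_{\omega\ne1}J_\omega\Big)z_{l_0}\Big\|\le\frac{K_1+L}k. \tag{14}$$
Since $l_0\ge k$, (13) and (14) imply
$$\|E(\mathbb T\setminus J_1)z\|\le2\sup_{l\ge k}\|z_l-z\|+\frac{3K_1+L}k\to0.$$
Finally, $\|Vz-z\|\le\delta_k\|z\|+2\|E(\mathbb T\setminus J_1)z\|$. Letting $k\to\infty$ gives $Vz=z$. ∎

The Fibonacci numbers illustrate all three theorems.

**Corollary 12.** *Let $N=1$, let $\{a_k\}=\{1,2,3,5,8,\dots\}$, and let $h$ be the repeated schedule with multiplicities $R_k\ge1$.*

*(i) For every choice of $R_k$, the method fails for some exact data with a linear nonexpansive mapping.*

*(ii) It fails for some finite-dimensional exact data if and only if $\inf_nh(n)/n^\delta>0$ for some $\delta>0$.*

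*(iii) If $R_k\ge\exp(a_{k+1}^{11})$ for all $k$, it succeeds for all exact data in which $f$ is a Banach contraction.*

*Proof.* Part (i) follows from Theorem 7, since $\{a_k\}$ is rigid.

For (ii), let $\zeta\ne1$ satisfy $\zeta^{a_k}\to1$; such a point exists by the proof of Corollary 8. Write $\zeta^{a_k}=\exp(\mathrm is_k)$ with $s_k\to0$. For large $k$ we have $s_{k+2}=s_{k+1}+s_k$, so $s_k=s\big((1-\sqrt5)/2\big)^k$ for some real $s$. Consecutive Fibonacci numbers are coprime, so $s\ne0$. Thus $|\zeta^{h(n)}-1|$ is comparable to $1/h(n)$ for large $n$. Since $h$ is nondecreasing, convergence of $\sum_nh(n)^{-p}$ implies that $nh(n)^{-p}$ is bounded. Now apply Theorem 9(b) and (c).

For (iii), condition (11) holds with $\eta_k=a_{k+1}^{-11/10}$, so (12) is available. Write $1=ba_k-b'a_{k+1}$ with integers $0\le b\le a_{k+1}$ and $0\le b'\le a_k$. Then
$$\|Vz_k-z_k\|=\|V^{ba_k}z_k-V^{b'a_{k+1}}z_k\|\le K_1(a_{k+1}\eta_k+a_k\eta_{k+1})+2\|z_k-z_{k+1}\|\to0.$$
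Hence $Vz=z$, and the method succeeds. ∎

Parts (i) and (iii) give one schedule and one linear nonexpansive mapping for which (2), with zero tolerances, succeeds for every Banach contraction and every starting point, but fails for a Meir-Keeler contraction.

**Remark 13.** Two narrower classes are not completely classified here. For finite-dimensional exact data, Theorem 9 leaves a gap between the summability condition in (b) and the power decay in (c). For exact data with Banach contractions, Theorem 11 decides which sequences can be repaired, but not which individual schedules are correct. We do not claim that its multiplicities are close to minimal.

## References

[1] D. R. Sahu, H. K. Xu, and J. C. Yao, "Asymptotically strict pseudocontractive mappings in the intermediate sense," *Nonlinear Analysis*, vol. 70, pp. 3502–3511, 2009.

[2] A. Meir and E. Keeler, "A theorem on contraction mappings," *Journal of Mathematical Analysis and Applications*, vol. 28, pp. 326–329, 1969.

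[3] X. Qin, Y. J. Cho, S. M. Kang, and M. Shang, "A hybrid iterative scheme for asymptotically k-strict pseudo-contractions in Hilbert spaces," *Nonlinear Analysis*, vol. 70, pp. 1902–1911, 2009.

[4] C. S. Hu and G. Cai, "Convergence theorems for equilibrium problems and fixed point problems of a finite family of asymptotically k-strictly pseudocontractive mappings in the intermediate sense," *Computers and Mathematics with Applications*, vol. 61, pp. 79–93, 2011.

[5] Y. Kimura and K. Nakajo, "Viscosity approximations by the shrinking projection method in Hilbert spaces," *Computers and Mathematics with Applications*, vol. 63, pp. 1400–1408, 2012.

[6] D.-J. Wen, "Viscosity-projection method for a family of general equilibrium problems and asymptotically strict pseudocontractions in the intermediate sense," *The Scientific World Journal*, 2013.

[7] V. Bergelson, A. del Junco, M. Lemańczyk, and J. Rosenblatt, "Rigidity and non-recurrence along sequences," *Ergodic Theory and Dynamical Systems*, vol. 34, pp. 1464–1502, 2014.

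[8] T. Eisner and S. Grivaux, "Hilbertian Jamison sequences and rigid dynamical systems," *Journal of Functional Analysis*, vol. 261, pp. 2013–2052, 2011.

[9] T. M. Adams, "Tower multiplexing and slow weak mixing," *Colloquium Mathematicum*, vol. 138, pp. 47–71, 2015.

[10] B. Fayad and J.-P. Thouvenot, "On the convergence to 0 of $m_n\xi$ mod 1," *Acta Arithmetica*, vol. 165, pp. 327–332, 2014.

[11] T. Suzuki, "Moudafi's viscosity approximations with Meir-Keeler contractions," *Journal of Mathematical Analysis and Applications*, vol. 325, pp. 342–352, 2007.

[12] P. L. Combettes and S. A. Hirstoaga, "Equilibrium programming in Hilbert spaces," *Journal of Nonlinear and Convex Analysis*, vol. 6, pp. 117–136, 2005.

[13] M. Tsukada, "Convergence of best approximations in a smooth Banach space," *Journal of Approximation Theory*, vol. 40, pp. 301–309, 1984.

[14] B. Sz.-Nagy, "On uniformly bounded linear transformations in Hilbert space," *Acta Scientiarum Mathematicarum (Szeged)*, vol. 11, pp. 152–157, 1947.

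[15] S. Kwapień and A. Pełczyński, "The main triangle projection in matrix spaces and its applications," *Studia Mathematica*, vol. 34, pp. 43–68, 1970.

[16] M. Feischl and D. Niederkofler, "Quasi-orthogonality is a geometric property," arXiv:2611.25919, 2026.

[17] L. Kuipers and H. Niederreiter, *Uniform Distribution of Sequences*, Wiley, New York, 1974.

[18] T. Eisner, B. Farkas, M. Haase, and R. Nagel, *Operator Theoretic Aspects of Ergodic Theory*, Springer, Cham, 2015.

[19] B. Fayad and A. Kanigowski, "Rigidity times for a weakly mixing dynamical system which are not rigidity times for any irrational rotation," *Ergodic Theory and Dynamical Systems*, vol. 35, pp. 2529–2534, 2015.
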